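\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ERR}{\mathrm{ERR}}
\newcommand{\IM}{\mathcal{I}_m}
\DeclareMathOperator{\erfc}{erfc}

\title{A Short Proof of the Fourier Error Estimates for Additive Kernels:\\ Level Sets, Positivity, and Kernel Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier-based fast summation replaces a kernel by a trigonometric interpolant, and its accuracy depends on the uniform error of this replacement. Wagner, Nestler, and Stoll bounded this error explicitly for the trivariate Gaussian kernel and for its derivative with respect to the length-scale. We derive both bounds from two short univariate lemmas. The argument needs no second derivatives, no multivariate Fourier series, and no estimate of the low frequencies of the derivative kernel. It also gives smaller constants and removes the assumption linking the grid size to the length-scale.
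\end{abstract}

\section{Introduction}

Training a kernel model requires many products with a dense kernel matrix, and tuning the length-scale requires products with the derivative of that matrix. For an additive kernel, each summand depends on only a few features. One can then replace each summand by a trigonometric polynomial and compute the products with the non-equispaced fast Fourier transform (NFFT). For a single summand, this replacement changes each entry of a product with a vector $v$ by at most $\|v\|_1$ times the uniform error of the polynomial.

This summation method and its error analysis go back to Potts and Steidl~\cite{PS} and Potts, Steidl, and Nieslony~\cite{PSN}. Building on their treatment of the bivariate Gaussian, Wagner, Nestler, and Stoll~\cite[Section~3.4]{WNS} prove explicit bounds for the trivariate Gaussian and, as their main new estimate, for its derivative kernel. Theirs is the only earlier proof of these two bounds that we know of. Wagner et al.~\cite{WXNXS} go on to study Mat\'ern kernels. Barnett, Greengard, and Rachh~\cite{BGR} cover the Gaussian in every dimension, but for a different approximation, whose coefficients are samples of the Fourier transform.

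We keep the starting point of~\cite{WNS}, which is to use aliasing and to compare Fourier coefficients with the Fourier transform. Most of the work there comes afterwards, and we replace it by three observations. First, the error of this comparison can be read off from level sets whenever the function has a unimodal slope. The univariate derivative kernel is a difference of two such functions. Second, the Fourier coefficients of the Gaussian sum to one and are nearly nonnegative, so its interpolant is bounded by $2$. Third, the factors of a tensor product can be interpolated one at a time. If the differentiated factor comes last, its interpolant never has to be bounded.

The tools behind these observations are classical. The level set argument is a form of Bonnet's second mean value theorem; see Berndt~\cite{B} for related Fourier estimates for functions with few maxima. Evaluating a series with nonnegative coefficients at the origin is a familiar device, used in~\cite{BGR} for instance, and telescoping is standard in tensor product interpolation.

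Section~\ref{sec:theory} fixes the notation. Section~\ref{sec:estimates} contains the proofs and compares them with the original ones, and Section~\ref{sec:conclusion} concludes.

\subsection*{Main Contributions}
\begin{itemize}
\item A short, self-contained proof of both trivariate error estimates of~\cite{WNS}.
\item Sharper bounds that hold for every length-scale and every even grid size.
\end{itemize}

\section{Fourier Theory}\label{sec:theory}

Fix a length-scale $\ell>0$ and an even grid size $m=2n\ge2$, and put $\eta:=\ell\pi m/\sqrt2$. With $\IM:=\{-n,\dots,n-1\}^d$, the trigonometric interpolant of a function $\kappa$ on $[-\frac12,\frac12]^d$ is
\begin{equation}\label{eq:interp}
\kappa_\F(\bm r):=\sum_{\bm k\in\IM}\hat c_{\bm k}\,\e^{2\pi\ii\bm k^\intercal\bm r},
\qquad
\hat c_{\bm k}:=\frac1{m^d}\sum_{\bm j\in\IM}\kappa(\bm j/m)\,\e^{-2\pi\ii\bm j^\intercal\bm k/m}.
\end{equation}
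Its error is $\kappa_\ERR:=\kappa-\kappa_\F$, and $\|\cdot\|_\infty$ denotes the maximum norm on the cube. The map $\kappa\mapsto\kappa_\F$ is linear. For a tensor product $(u\otimes v\otimes w)(\bm r):=u(r_1)v(r_2)w(r_3)$ both sums in~\eqref{eq:interp} factor, so $(u\otimes v\otimes w)_\F=u_\F\otimes v_\F\otimes w_\F$.

We set
\[
f(x):=\e^{-x^2/2\ell^2},\qquad g(x):=\frac{x^2}{2\ell^2}f(x),
\]
and note that $0\le f\le1$ and $0\le g\le1/\e$ on $\R$. The two trivariate kernels are
\begin{align*}
\kappa^{\mathrm{gauss}}&:=\e^{-\|\cdot\|_2^2/2\ell^2}=f\otimes f\otimes f,\\
\kappa^{\mathrm{der}}&:=\frac{\|\cdot\|_2^2}{2\ell^2}\,\e^{-\|\cdot\|_2^2/2\ell^2}
=g\otimes f\otimes f+f\otimes g\otimes f+f\otimes f\otimes g.
\end{align*}

The Fourier coefficients and the Fourier transform of a univariate function are
\[
c_k(u):=\int_{-1/2}^{1/2}u(x)\e^{-2\pi\ii kx}\dd x,\qquad
\hat u(\omega):=\int_\R u(x)\e^{-2\pi\ii\omega x}\dd x.
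\]
We use the scaled frequency $s:=\sqrt2\pi\ell\omega$, for which $\omega=n$ corresponds to $s=\eta$. The Fourier transform of the Gaussian and the identity $g=\frac\ell2\,\partial_\ell f$ give
\begin{equation}\label{eq:transforms}
\hat f(\omega)=\ell\sqrt{2\pi}\,\e^{-s^2},\qquad
\hat g(\omega)=\left(\tfrac12-s^2\right)\hat f(\omega).
\end{equation}
For later use we record
\begin{equation}\label{eq:scaling}
\hat f(\omega)\dd\omega=\frac{\e^{-s^2}}{\sqrt\pi}\dd s,\qquad
\frac1{(\pi n)^2}=\frac{2\ell^2}{\eta^2},\qquad
\int_n^\infty\frac{\dd\omega}{(\pi\omega)^2}=\frac{\sqrt2\,\ell}{\pi\eta}.
\end{equation}

\section{Fourier Error Estimates}\label{sec:estimates}

The first lemma is the usual aliasing estimate, which we need in one variable only.

\begin{lemma}[Aliasing error]\label{lem:alias}
Let $u$ be even and continuous on $[-\frac12,\frac12]$. Suppose that $|c_k(u)|\le\rho(k)$ for all $k\ge1$, where $\rho$ is nonincreasing and integrable on $[1,\infty)$. Then $u$ is the sum of its Fourier series, and
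\[
\|u_\F\|_\infty\le\sum_{k\in\Z}|c_k(u)|,\qquad
\|u-u_\F\|_\infty\le2\rho(n)+4\int_n^\infty\rho(\omega)\dd\omega.
\]
\end{lemma}

\begin{proof}
The periodic continuation of $u$ is continuous and its coefficients $c_k=c_{-k}$ are absolutely summable, so $u(x)=\sum_kc_k\e^{2\pi\ii kx}$. Let $k'\in\IM$ be congruent to $k$ modulo $m$. The frequencies $k$ and $k'$ give the same samples on the grid, so $u_\F(x)=\sum_kc_k\e^{2\pi\ii k'x}$. This proves the first bound. Since $k'=k$ for $k\in\IM$, it also gives
\[
\|u-u_\F\|_\infty\le2\sum_{k\notin\IM}|c_k|\le2\rho(n)+4\sum_{k>n}\rho(k),
\]
and the last sum is at most $\int_n^\infty\rho$.
\end{proof}

The second lemma supplies the majorant $\rho$ for both kernels. We call a function unimodal if it is first nondecreasing and then nonincreasing.

\begin{lemma}[Truncation error]\label{lem:level}
Let $u$ be an even Schwartz function such that $-u'$ is nonnegative and unimodal on $[0,\infty)$. Then, for all integers $k\ne0$,
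\[
|c_k(u)-\hat u(k)|\le\frac{L_u}{(\pi k)^2},\qquad\text{where }L_u:=\max_{x\ge1/2}|u'(x)|.
\]
\end{lemma}

\begin{proof}
For $t>0$ the level set $J_t:=\{x\ge\frac12:-u'(x)>t\}$ is a bounded interval. Integrating by parts, with $\sin(\pi k)=0$, and applying Fubini's theorem, we get
\begin{align*}
\hat u(k)-c_k(u)=2\int_{1/2}^\infty u(x)\cos(2\pi kx)\dd x
&=\frac1{\pi k}\int_{1/2}^\infty\bigl(-u'(x)\bigr)\sin(2\pi kx)\dd x\\
&=\frac1{\pi k}\int_0^{L_u}\!\int_{J_t}\sin(2\pi kx)\dd x\dd t.
\end{align*}
The integral of $\sin(2\pi kx)$ over any bounded interval has modulus at most $1/(\pi|k|)$.
\end{proof}

\subsection{Gaussian Kernel}

In each of the next two theorems, the last expression in the chain of inequalities is the bound stated in~\cite{WNS} under the assumption $\eta\ge1$. We keep the names $\gamma$, $A$, $\xi$, $S$ used there and omit the arguments $(\eta,\ell)$.

\begin{theorem}\label{thm:gauss}
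For every $\ell>0$ and every even $m\ge2$, the trivariate Gaussian kernel satisfies
\[
\|\kappa^{\mathrm{gauss}}_\ERR\|_\infty\le28(\gamma+A)<15\gamma\left(\gamma+\tfrac52\right)+102A,
\]
where
\[
\gamma:=\ell\sqrt{2\pi}\,\e^{-\eta^2}+
\begin{cases}
\dfrac{\e^{-1/8\ell^2}}{\eta^2}&:\ell<\frac12,\\[2ex]
\dfrac{\ell\e^{-1/2}}{\eta^2}&:\ell\ge\frac12,
\end{cases}
\qquad
A:=\frac{\e^{-\eta^2}}{2\eta\sqrt\pi}+
\begin{cases}
\dfrac{\e^{-1/8\ell^2}}{\sqrt2\,\ell\pi\eta}&:\ell<\frac12,\\[2ex]
\dfrac{\sqrt2\,\e^{-1/2}}{\pi\eta}&:\ell\ge\frac12.
\end{cases}
\]
\end{theorem}

\begin{proof}
On $[0,\infty)$ the slope $-f'(x)=xf(x)/\ell^2$ is nonnegative and unimodal, with its peak at $x=\ell$. Hence $L_f=\e^{-1/8\ell^2}/(2\ell^2)$ if $\ell<\frac12$, and $L_f=\e^{-1/2}/\ell$ otherwise. By Lemma~\ref{lem:level}, the numbers $|c_k(f)|$, $k\ge1$, have the decreasing majorant
\[
\varphi(\omega):=\hat f(\omega)+\frac{L_f}{(\pi\omega)^2}.
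\]
From \eqref{eq:transforms}, \eqref{eq:scaling} and $\int_\eta^\infty\e^{-s^2}\dd s\le\int_\eta^\infty\frac s\eta\e^{-s^2}\dd s=\e^{-\eta^2}/(2\eta)$ we read off
\[
\varphi(n)=\ell\sqrt{2\pi}\,\e^{-\eta^2}+\frac{2\ell^2L_f}{\eta^2}\le2\gamma,\qquad
\int_n^\infty\varphi\le\frac{\e^{-\eta^2}}{2\eta\sqrt\pi}+\frac{\sqrt2\,\ell L_f}{\pi\eta}=A.
\]
Lemma~\ref{lem:alias} therefore gives
\begin{equation}\label{eq:eps}
\|f-f_\F\|_\infty\le\varepsilon:=2\varphi(n)+4\int_n^\infty\varphi\le4(\gamma+A).
\end{equation}

Next we bound $f_\F$. The coefficients $c_k(f)$ are real, their sum is $f(0)=1$, and $c_0(f)>0$. Since $\hat f>0$, Lemma~\ref{lem:level} shows that $c_k(f)\ge-L_f/(\pi k)^2$ for $k\ne0$. Moreover $L_f\le4/\e<\frac32$, because $-f'(x)=2g(x)/x$. Thus
\begin{equation}\label{eq:two}
\|f_\F\|_\infty\le\sum_{k\in\Z}|c_k(f)|\le1+2\sum_{k\ne0}\frac{L_f}{(\pi k)^2}=1+\frac23L_f<2.
\end{equation}

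Finally, for any continuous $u$,
\[
(u\otimes f\otimes f)_\ERR
=u\otimes f\otimes(f-f_\F)+u\otimes(f-f_\F)\otimes f_\F+(u-u_\F)\otimes f_\F\otimes f_\F,
\]
so \eqref{eq:eps} and \eqref{eq:two} imply
\begin{equation}\label{eq:tensor}
\|(u\otimes f\otimes f)_\ERR\|_\infty\le3\varepsilon\|u\|_\infty+4\|u-u_\F\|_\infty.
\end{equation}
For $u=f$ this is at most $7\varepsilon\le28(\gamma+A)$. The second inequality of the theorem follows from $28<\frac{75}2$ and $28<102$.
\end{proof}

\begin{remark}
In the arXiv version of~\cite{WNS}, the statement defines $\gamma$ as above, whereas the proof has $2\ell\e^{-1/2}/\eta^2$ in the case $\ell\ge\frac12$. We use the smaller value. All bounds increase with $\gamma$, so both readings are covered.
\end{remark}

\subsection{Derivative Gaussian Kernel}

The slope of $g$ changes sign, so Lemma~\ref{lem:level} does not apply to $g$ itself. It does apply to $f+g$.

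\begin{theorem}\label{thm:der}
For every $\ell>0$ and every even $m\ge2$, the trivariate derivative kernel satisfies
\begin{align*}
\|\kappa^{\mathrm{der}}_\ERR\|_\infty&\le64(\gamma+A)+24\xi+48S\\
&<\left(\tfrac52\xi+15\gamma\right)(15+12\gamma)+75S+6A\left(\tfrac{116}5S+87\right).
\end{align*}
Here $\gamma$ and $A$ are as in Theorem~\ref{thm:gauss} and, with $\ell_0:=\frac12\sqrt{2/(5+\sqrt{17})}$,
\begin{align*}
\xi&:=\left(\eta^2+\tfrac12\right)\ell\sqrt{2\pi}\,\e^{-\eta^2}+
\begin{cases}
\dfrac{\e^{-1/8\ell^2}}{8\eta^2\ell^2}&:\ell\le\ell_0,\\[2ex]
\dfrac1{\eta^2}+\dfrac{3\ell}{2\eta^2}&:\ell>\ell_0,
\end{cases}\\
S&:=\frac{\erfc(\eta)}4+\frac{\eta\,\e^{-\eta^2}}{2\sqrt\pi}+\frac{\e^{-\eta^2}}{4\sqrt\pi\,\eta}+
\begin{cases}
\dfrac{\e^{-1/8\ell^2}}{8\sqrt2\,\pi\ell^3\eta}&:\ell\le\ell_0,\\[2ex]
\dfrac1{\sqrt2\,\pi\ell\eta}+\dfrac3{2\sqrt2\,\pi\eta}&:\ell>\ell_0.
\end{cases}
\end{align*}
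\end{theorem}

\begin{proof}
Put $h:=f+g$. On $[0,\infty)$ the slope $-h'(x)=x^3f(x)/(2\ell^4)$ is nonnegative and unimodal, with its peak at $x=\sqrt3\,\ell$. Since $\sqrt3\,\ell_0<\frac12$ and $\e^3>12$, we have
\begin{equation}\label{eq:Lh}
L_h=\frac{\e^{-1/8\ell^2}}{16\ell^4}\quad\text{for }\ell\le\ell_0,\qquad
L_h\le\frac{3\sqrt3\,\e^{-3/2}}{2\ell}<\frac3{4\ell}\quad\text{for all }\ell.
\end{equation}
Apply Lemma~\ref{lem:level} to $h$ and to $f$. As $g=h-f$ and $|\hat g|\le(1+s^2)\hat f$ by~\eqref{eq:transforms}, we obtain for $k\ge1$
\[
|c_k(g)|\le|\hat g(k)|+\frac{L_f+L_h}{(\pi k)^2}\le\varphi(k)+\psi(k),
\qquad
\psi(\omega):=s^2\hat f(\omega)+\frac{L_h}{(\pi\omega)^2}.
\]
The majorant $\varphi+\psi$ decreases on all of $(0,\infty)$, because $(1+s^2)\e^{-s^2}$ does. Integration by parts gives $\int_\eta^\infty s^2\e^{-s^2}\dd s=\frac{\sqrt\pi}4\erfc(\eta)+\frac\eta2\e^{-\eta^2}$, so \eqref{eq:scaling} and \eqref{eq:Lh} yield
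\[
\psi(n)=\eta^2\ell\sqrt{2\pi}\,\e^{-\eta^2}+\frac{2\ell^2L_h}{\eta^2}\le\xi,\qquad
\int_n^\infty\psi=\frac{\erfc(\eta)}4+\frac{\eta\,\e^{-\eta^2}}{2\sqrt\pi}+\frac{\sqrt2\,\ell L_h}{\pi\eta}\le S.
\]
Lemma~\ref{lem:alias} with $\rho=\varphi+\psi$ now shows that
\[
\|g-g_\F\|_\infty\le\delta:=\varepsilon+2\xi+4S.
\]
The three summands of $\kappa^{\mathrm{der}}$ differ only in the order of the variables. Hence \eqref{eq:tensor} with $u=g$, followed by~\eqref{eq:eps}, gives
\[
\|\kappa^{\mathrm{der}}_\ERR\|_\infty\le3\left(\frac{3\varepsilon}{\e}+4\delta\right)
\le16\varepsilon+24\xi+48S\le64(\gamma+A)+24\xi+48S.
\]
The last expression in the theorem is larger, since it expands to $225\gamma+522A+\frac{75}2\xi+75S$ plus positive terms.
\end{proof}

\begin{remark}\label{rem:dim}
The dimension enters only through the telescoping sum and the number of summands of $\kappa^{\mathrm{der}}$. In $d$ variables, interpolating the $d-1$ Gaussian factors first turns the right-hand side of~\eqref{eq:tensor} into $(2^{d-1}-1)\varepsilon\|u\|_\infty+2^{d-1}\|u-u_\F\|_\infty$. For every $d\ge1$ it follows that
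\[
\|\kappa^{\mathrm{gauss}}_\ERR\|_\infty\le(2^d-1)\varepsilon,\qquad
\|\kappa^{\mathrm{der}}_\ERR\|_\infty\le d\left((2^{d-1}-1)\frac{\varepsilon}{\e}+2^{d-1}\delta\right).
\]
\end{remark}

\subsection{Comparison with the Original Proofs}

Three parts of the argument in~\cite{WNS} are no longer needed.

The first is the analysis of second derivatives. There the coefficients are bounded through $\int_{1/2}^\infty|f''|$ and $\int_{1/2}^\infty|g''|$. For $g$ this means finding the zeros of a quartic, treating three ranges of $\ell$, and evaluating $g'$ numerically at those zeros. Lemma~\ref{lem:level} asks only for the maximum on $[\frac12,\infty)$ of $xf(x)$ and of $x^3f(x)$. The threshold $\ell_0$ appears above only because it is part of the statement.

The second is the estimate of the low-frequency sums $\sum_{k=1}^{n}|c_k(f)|$ and $\sum_{k=1}^{n}|c_k(g)|$. The latter involves a summand that is not monotone, a further case distinction, and a maximization over $\ell$ in each case. Here the positivity argument~\eqref{eq:two} replaces the sum for $f$. The sum for $g$ does not occur, because~\eqref{eq:tensor} contains $\|u\|_\infty$ and not $\|u_\F\|_\infty$.

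The third is the decomposition of $\Z^3\setminus\IM$ into boundary layers and regions beyond the faces, edges, and corners of the cube. It is carried out once for each kernel and produces cubic expressions, which are then reduced using $A<\frac25$. The single inequality~\eqref{eq:tensor} replaces both decompositions and is linear in the univariate errors. The assumption $\eta\ge1$ served to ensure $A<\frac25$ and the monotonicity of $s^2\e^{-s^2}$ in the tail, and we use neither.

\section{Conclusion}\label{sec:conclusion}

Both trivariate estimates of Wagner, Nestler, and Stoll follow from univariate aliasing, one level set estimate applied to $f$ and to $f+g$, and a telescoping sum with three terms. The resulting bounds are linear in $\gamma$, $A$, $\xi$, and $S$, have smaller constants, and hold without a condition on $\eta$. By Remark~\ref{rem:dim}, the same proof covers sub-kernels with any number of features.

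\end{document}
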